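# Which Feedback Models Are Abstractions of Acyclic Ones?

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal model with feedback is usually justified as a coarse description of an acyclic process that unfolds in time. We determine when this justification is available, taking "coarse description" to mean *constructive abstraction* in the sense of Beckers and Halpern (2019). A model is a constructive abstraction of some acyclic model if and only if every network wired from copies of its equations has a solution. Our main theorem concerns real-valued models with additive noise and bounded continuous mechanisms. Such a model is a measurable constructive abstraction of an acyclic model if and only if each of its strongly connected components either has no negative cycle or is nonexpansive in a weighted maximum norm. Thus a negative feedback loop with gain above one is not a measurable constructive abstraction of any acyclic process, even when it has a unique, stable equilibrium. For finite models, the existence of a finite acyclic low-level model can be decided in polynomial time, while the existence of an arbitrary one is undecidable.

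## 1 Introduction

Prices affect demand, and demand affects prices. A gene produces a protein that represses the gene. Scientists routinely describe such systems by structural equations with cycles, although few believe that an effect can precede its cause. The usual explanation is that the cycle appears only when time is ignored: today's price affects tomorrow's demand, and "price" summarizes a whole history of prices. On this view, which is developed by Strotz and Wold (1960), a cyclic model is an abstraction of an acyclic one. For which cyclic models is the view correct?

Earlier work approaches the question by choosing a kind of dynamics and a way of summarizing it. Fisher (1970) used time averages, whose limitations for nonlinear mechanisms were studied by Fan, Gong, and Zhang (2024). Mooij, Janzing, and Schölkopf (2013) and Bongers and Mooij (2018) used equilibria of differential equations. Rubenstein et al. (2017) showed that contractive linear models are exact transformations of linear processes in discrete time, and offered this as an interpretation of cyclic models. These equilibrium results allow only interventions that are constant or convergent in time. Moreover, when one construction fails, it remains possible that other dynamics, or another summary, would succeed.

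The definitions of Beckers and Halpern (2019), hereafter BH, let us ask the question without making these choices. In their *constructive abstraction*, each high-level variable is a function of its own group of low-level variables, and this function determines which interventions correspond to which. So every history that counts as "the price is $p$" must have the same high-level effects. Without this requirement, "setting the price to $p$" would be an ambiguous manipulation (Spirtes and Scheines 2004). BH work with acyclic models, but they note that their definitions apply to cyclic models with unique solutions, and they count the equilibrium example of Rubenstein et al. among the constructive abstractions.

In this paper, we characterize the constructive abstractions of acyclic models. We start with a criterion that applies to all models: one must be able to wire copies of the equations together in any pattern without producing a contradiction. We then require the abstraction to be measurable, and solve the resulting problem for additive-noise models (Mooij et al. 2011) with bounded continuous mechanisms. Exactly two kinds of feedback survive: feedback that is monotone after a change of signs, and feedback that never amplifies differences. Versions of these conditions are familiar *sufficient* conditions for particular iterative algorithms to converge (Bertsekas and Tsitsiklis 1989). We show that one or the other is *necessary*, whatever the low-level variables, dynamics, and summary may be. Finally, we determine how hard the question is for finite models.

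Several of our tools come from other fields. Wiring copies of a system together is a standard method in distributed computing (Angluin 1980; Fischer, Lynch, and Merritt 1986), and algebras in which all recursive equations have solutions are studied in semantics (Adámek, Milius, and Velebil 2006). Our measurability argument concerns recursions driven from the infinite past, as does Tsirelson's equation (Yor 1992), although we use Baire category in place of probability.

## 2 Causal models and abstraction: a review

We follow BH, with lighter notation.

**Definition 2.1:** A *causal model* consists of a set of endogenous variables, a nonempty range for each, a nonempty set of *contexts* (settings of the exogenous variables), and an *equation* for each variable, which gives its value as a function of the context and the other variables. A *state* assigns a value to every variable. An *intervention* $i$ assigns values to some of the variables, and $\mathit{Rst}(i)$ is the set of states that agree with it. A *solution* in context $u$ under $i$ is a state in $\mathit{Rst}(i)$ that satisfies the equations of the variables not set by $i$. ∎

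**Definition 2.2:** A model is *acyclic* if its variables can be well-ordered so that each equation depends only on the context and on earlier variables. ∎

With finitely many variables, these are the strongly recursive models of BH. The definition also covers discrete-time processes with an initial time. An acyclic model $M$ has exactly one solution $M(u,i)$ for each $u$ and $i$.

Throughout, the low-level model $M_L$ is acyclic. The high-level model $M_H$ has variables $Y_1,\ldots,Y_m$, where $m\ge2$. The range $A_j$ of $Y_j$ has at least two elements, and the equation for $Y_j$ in context $u$ is $Y_j=F_j^u((Y_k)_{k\ne j})$. We make no other assumption about $M_H$.

**Definition 2.3:** Let $\tau$ map the states of $M_L$ onto the states of $M_H$. Put $\omega_\tau(i)=i'$ if $\tau(\mathit{Rst}(i))=\mathit{Rst}(i')$; if there is no such $i'$, then $\omega_\tau(i)$ is undefined. $M_H$ is a *strong $\tau$-abstraction* of $M_L$ if every high-level intervention is a value of $\omega_\tau$, and there is a surjection $\tau_{\mathcal U}$ from low-level to high-level contexts such that, for all $u$ and all $i$ in the domain of $\omega_\tau$,

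$$\tau(M_L(u,i))\text{ is a solution of }M_H\text{ in context }\tau_{\mathcal U}(u)\text{ under }\omega_\tau(i).\tag{1}$$

∎

When $M_H$ has unique solutions, (1) is the compatibility condition of BH.

**Definition 2.4:** Suppose that the low-level variables are partitioned into *cells* $Z_1,\ldots,Z_m$ and a possibly empty remainder $Z_0$, and that $\tau=(\tau_1,\ldots,\tau_m)$, where $\tau_j$ maps the settings of $Z_j$ onto $A_j$. $M_H$ is a *constructive abstraction* of $M_L$ if it is a strong $\tau$-abstraction for some such $\tau$. It is a *cellwise abstraction* if, for some such $\tau$ and some surjection $\tau_{\mathcal U}$, condition (1) holds for the interventions whose targets form a union of cells. ∎

The weaker, cellwise notion is common in applications (Geiger et al. 2025). The difference can matter, since interventions on part of a cell rule out even sums of real variables (Fan and Zhang 2026). We prove all our negative results for cellwise abstraction and all our positive results for constructive abstraction, so they hold under either definition.

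## 3 From acyclic models to feedback

We first give the general criterion, then add measurability, and then turn to finite models.

### 3.1 Assemblies

Strong abstraction alone places no constraint on feedback.

**Example 3.1:** Suppose that $M_H$ has a solution in every context under every intervention. Let $M_L$ have the same contexts and two variables. The variable $I$ ranges over the high-level interventions that leave some variable unset, and its equation makes it the empty intervention. The variable $S$ ranges over high-level states, and its equation makes it a solution of $M_H$ under $I$. Let $\tau(i,s)$ be $s$ overwritten by $i$.

Then $\omega_\tau$ maps the empty intervention to itself, maps $I\gets i$ to $i$, and maps interventions on both variables to total interventions. Condition (1) holds in each case. The map $\omega_\tau$ is undefined on $S\gets s$, whose image consists of the states that agree with $s$ somewhere. So $M_H$ is a strong abstraction of the model $I\to S$. ∎

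Fan and Zhang (2026) show, in a similar spirit, that one edgeless model has strong abstractions with all acyclic graphs of a given size. Constructive abstraction behaves quite differently.

**Example 3.2:** Consider the following model with binary variables, known from work on processes without causal order (Baumeler and Wolf 2016):

$$Y_1=\neg Y_2\wedge Y_3,\qquad Y_2=\neg Y_3\wedge Y_1,\qquad Y_3=\neg Y_1\wedge Y_2 .$$

It has a unique solution under every intervention. Suppose that it were a cellwise abstraction of an acyclic $M_L$, and take three copies of $M_L$. In copy 1, let $Z_1$ follow its equations, hold $Z_3$ at a setting that represents the value 1, and feed $Z_2$ with the values that it takes in copy 2. Treat the other copies symmetrically.

Each value depends only on earlier ones, so the three copies can be run together. Each copy is simply undergoing an intervention on two cells. Applying (1) to each gives $y_1=\neg y_2$, $y_2=\neg y_3$, and $y_3=\neg y_1$, which is impossible. ∎

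The next definition describes all experiments of this kind.

**Definition 3.3:** An *assembly* of $M_H$ is a set of *nodes*, finite or infinite, each with a *type* in $\{1,\ldots,m\}$. A node $a$ of type $j$ is either

- a *source*, labeled by a value in $A_j$; or
- a *copy*, labeled by a context $u_a$ and supplied, for each $k\neq j$, with an *input* node $p_k(a)$ of type $k$.

A *solution* is a function $s$ on the nodes that gives each source its value and satisfies $s(a)=F_j^{u_a}\big((s(p_k(a)))_{k\ne j}\big)$ at each copy $a$ of type $j$. ∎

An assembly without a solution is the only obstruction.

**Theorem 3.4:** *The following are equivalent:*

- *(a) $M_H$ is a cellwise abstraction of an acyclic model;*
- *(b) every assembly of $M_H$ has a solution;*
- *(c) $M_H$ is a constructive abstraction of an acyclic model whose cells are time series $Z_j=\{X_{j,t}:t\in\mathbb N\}$.*

All proofs are in the appendix. To apply the theorem, we attach signs to dependencies.

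**Definition 3.5:** Suppose that each $A_j\subseteq\mathbb R$. The *signed graph* of $M_H$ has a positive arc $k\to j$ if increasing $Y_k$ alone strictly increases $F_j^u$, for some context and some values of the variables. It has a negative arc $k\to j$ if such a change can strictly decrease $F_j^u$. Both arcs may be present. The sign of a directed cycle or walk is the product of the signs of its arcs. A *component* is a strongly connected component, and it is *cooperative* if it contains no negative cycle. ∎

**Corollary 3.6:** *A model with binary variables is a constructive abstraction of an acyclic model if and only if all its components are cooperative.*

The "if" direction rests on the familiar fact that Boolean networks without negative cycles have fixed points (see, e.g., Aracena 2008).

### 3.2 Measurable abstraction

**Definition 3.7:** An *additive-noise model* has real-valued variables, contexts $u\in\mathbb R^m$, and equations

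$$Y_j=g_j(Y_1,\ldots,Y_m)+u_j,$$

where $g_j$ is continuous and does not depend on its $j$th argument. The model is *bounded* if every $g_j$ is bounded. ∎

**Proposition 3.8:** *Every bounded additive-noise model is a constructive abstraction of an acyclic model.*

This may seem to vindicate the usual view of feedback. But the proof obtains $\tau$ from the axiom of choice. If the high-level variables are to be random variables, let alone quantities that can be estimated, then $\tau$ must at least be measurable.

**Definition 3.9:** An abstraction is *measurable* if the low-level ranges carry $\sigma$-algebras such that each $\tau_j$ is measurable and, in each fixed context, each low-level equation is a measurable function of the earlier variables. Products carry the product $\sigma$-algebra, and the high-level ranges carry the Borel $\sigma$-algebra.

A component $K$ of an additive-noise model is *nonexpansive* if there are weights $d_k>0$, for $k\in K$, such that

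$$\frac{|g_j(y)-g_j(y')|}{d_j}\le\max_{k\in K}\frac{|y_k-y'_k|}{d_k}$$

for all $j\in K$ and all $y,y'\in\mathbb R^m$ that agree outside $K$. ∎

We can now state our main result.

**Theorem 3.10:** *For a bounded additive-noise model $M_H$, the following are equivalent:*

- *(a) $M_H$ is a measurable cellwise abstraction of an acyclic model;*
- *(b) every component of $M_H$ is cooperative or nonexpansive;*
- *(c) $M_H$ is a constructive abstraction of an acyclic model whose cells are time series with Polish ranges, whose equations are continuous, and for which $\tau$ is Borel.*

The main work is to derive (b) from (a). A component that fails both conditions contains an inverter and an amplifier. We wire copies of these into infinite chains. Measurability implies that a finite initial segment of some chain nearly determines its output, except on a meager set of continuations. We then construct a family of chains for which no initial segment does so.

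Note that the two kinds of feedback cannot be mixed within a component. A positive loop may have any gain. But if its gain exceeds one, then any negative cycle in the same component, however weak, rules out a measurable abstraction.

**Example 3.11:** Consider the recurrent network

$$Y_j=\sum_{k\ne j}\beta_{jk}\tanh Y_k+u_j .$$

A component $K$ is nonexpansive exactly when there are positive weights with $\sum_{k\in K}|\beta_{jk}|d_k\le d_j$ for all $j\in K$ (we put $\beta_{jj}=0$). By the Perron–Frobenius theorem, this says that the matrix $(|\beta_{jk}|)_{j,k\in K}$ has spectral radius at most 1. Absolute values appear for a related reason in the criterion of Chazan and Miranker (1969) for asynchronous linear iteration.

In particular, let $\lambda>0$ and take

$$Y_1=-\lambda\tanh Y_2+u_1,\qquad Y_2=\tanh Y_1+u_2 .$$

This model has a unique solution in every context under every intervention. The solution is a stable equilibrium of $\dot y=g(y)+u-y$ for every $\lambda$, since the eigenvalues of the linearization have real part $-1$. Nevertheless, the model is a measurable constructive abstraction of an acyclic model if and only if $\lambda\le1$. ∎

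The assumption of boundedness cannot be dropped.

**Proposition 3.12:** *An additive-noise model whose mechanisms $g_j$ are linear and whose graph has a cycle is not a measurable cellwise abstraction of any acyclic model.*

This qualifies BH's remark about the equilibrium example of Rubenstein et al. That example summarizes a trajectory by its limit, which is defined only on convergent trajectories. When the noise ranges over $\mathbb R^m$, no measurable extension of the limit repairs this, and neither does a different acyclic low-level model.

### 3.3 Finite models

Call a model *finite* if it has finitely many variables, values, and contexts. Cycles can arise even when the low-level model is finite.

**Example 3.13:** Let $Y_1=2Y_2+u_1$ and $Y_2=2Y_1+u_2$, with arithmetic modulo 4. Split each variable into two bits. The low bits depend only on the context, and the high bits depend only on the context and the low bits. Thus the bits form an acyclic model. ∎

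To see how far this idea goes, define equivalence relations $\sim_k^t$ on $A_k$. Let $\sim^0_k$ be equality. Put $y\sim_k^{t+1}y'$ if, for every $j\ne k$, every context $u$, and every setting of the other arguments, the values of $F_j^u$ at $Y_k=y$ and at $Y_k=y'$ are $\sim_j^t$-equivalent. By induction, these relations grow coarser with $t$, so they stabilize after at most $\sum_j(|A_j|-1)$ steps. This is an analogue of the classical test for definite automata (Perles, Rabin, and Shamir 1963).

**Theorem 3.14:** *For a finite model $M_H$, the following are equivalent:*

- *(a) $M_H$ is a cellwise abstraction of an acyclic model with finitely many variables;*
- *(b) every assembly of $M_H$ has exactly one solution;*
- *(c) for some $t$, each $\sim_j^t$ has a single class;*
- *(d) $M_H$ is a constructive abstraction of an acyclic model with $\sum_j(|A_j|-1)$ binary variables.*

*If the equations are given as tables, these conditions can be tested in polynomial time.*

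So "at least one solution" characterizes abstraction from arbitrary acyclic models, and "exactly one solution" characterizes abstraction from finite ones. The first condition is much harder to test than the second.

**Theorem 3.15:** *It is undecidable whether a given finite model is a constructive abstraction of an acyclic model. This holds even for models with six variables, one context, and a unique solution under every intervention.*

## 4 Discussion and Conclusions

The claim that a feedback model merely summarizes an acyclic process has real content. Unique solvability does not imply it (Example 3.2), and for measurable summaries neither does dynamic stability (Example 3.11). For bounded additive-noise models, Theorem 3.10 says exactly what the claim amounts to.

A model that fails our criteria may still predict the effects of holding a variable constant, and many useful models of negative feedback do. What fails is the stronger claim that the value of a high-level variable captures everything about its history that matters to the other high-level variables. A modeler who wants an acyclic process underneath must then restrict the interventions, let the cells overlap, or accept a weaker form of consistency. Finding better variables within the same framework will not help.

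Three questions remain open. First, we have no characterization of measurable abstraction for general finite models; Theorem 3.15 concerns unrestricted maps $\tau$. Second, our low-level models have a single well-founded order, which excludes continuous time and orders that vary with the context. Third, we have required exact agreement in every context. It would be useful to know how much of the dichotomy survives when agreement is only approximate, or only in distribution.

## Appendix: Proofs

Let $\tau=(\tau_1,\ldots,\tau_m)$ be as in Definition 2.4, and let $E_j(i)$ be the set of values that $\tau_j$ takes on $\mathit{Rst}(i)$. Then $\tau(\mathit{Rst}(i))=\prod_jE_j(i)$. So $\omega_\tau(i)$ is defined exactly when each $E_j(i)$ is a singleton or all of $A_j$, and it then sets the variables for which $E_j(i)$ is a singleton. Setting whole cells yields every high-level intervention. Hence, if $\tau_{\mathcal U}$ is onto, the following suffices for a constructive abstraction:

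> (†) Whenever $E_j(i)=A_j$, the state $\tau(M_L(u,i))$ satisfies the equation for $Y_j$ in context $\tau_{\mathcal U}(u)$.

**Proof of Theorem 3.4:** Clearly (c) implies (a).

*(a) implies (b).* For each high-level context $u$, fix $\hat u$ with $\tau_{\mathcal U}(\hat u)=u$. For each $j$ and $y\in A_j$, fix a low-level state $v^{j,y}$ on which $\tau_j$ has value $y$.

Given an assembly, we attach a low-level state $v_a$ to each node $a$. A source of type $j$ and value $y$ gets $v^{j,y}$. For copies, we define $v_a(X)$ by recursion on $X$, for all $a$ at once. Let $a$ have type $j$.

- If $X\in Z_j\cup Z_0$, compute $v_a(X)$ from the earlier coordinates of $v_a$, using the equation for $X$ in context $\hat u_a$.
- If $X\in Z_k$ with $k\ne0,j$, put $v_a(X)=v_{p_k(a)}(X)$. The right-hand side is available, because $p_k(a)$ is a source or falls under the first clause.

Let $s(a)$ be the value of $\tau_j$ on $v_a$, where $j$ is the type of $a$. For a copy $a$, we have $v_a=M_L(\hat u_a,i_a)$, where $i_a$ sets each cell $Z_k$ with $k\ne j$ to its setting in $v_{p_k(a)}$. The intervention $\omega_\tau(i_a)$ sets each $Y_k$ with $k\neq j$ to $s(p_k(a))$ and leaves $Y_j$ alone. By (1), $s$ is a solution.

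*(b) implies (c).* Give $M_L$ the contexts of $M_H$, and let $\tau_{\mathcal U}$ be the identity. Define the ranges by recursion on $t$. A value of $X_{j,t}$ is either an element of $A_j$ or a *record*, which consists of a context and a value for each $X_{k,t'}$ with $k\ne j$ and $t'<t$. The two kinds of value are kept disjoint. The equation for $X_{j,t}$ makes it the record of the actual context and the actual values of those variables.

Let $\Omega_j$ be the set of settings of $Z_j$. We single out two kinds of *codeword* in $\Omega_j$. For $y\in A_j$, let $e_j(y)=(y,y,\ldots)$. For a context $u$ and $z=(z_k)_{k\ne j}\in\prod_{k\ne j}\Omega_k$, let $e_j(u,z)$ be the sequence of records of $u$ and $z$. Codewords with different arguments differ at all sufficiently large times.

Let $\mathcal D$ be a proper filter on $\mathbb N$ that contains the cofinite sets. Write $a\approx a'$ if the sequences $a$ and $a'$ agree on a set in $\mathcal D$. Each $a\in\Omega_j$ is equivalent to at most one codeword. Form an assembly $\mathcal N_{\mathcal D}$ whose nodes of type $j$ are the elements $a\in\Omega_j$:

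- if $a\approx e_j(u,z)$, then $a$ is a copy with context $u$ and inputs $z_k$;
- if $a\approx e_j(y)$, then $a$ is a source with value $y$;
- otherwise, $a$ is a source with a fixed default value in $A_j$.

Take a solution of this assembly, and let $\tau_j$ be its restriction to $\Omega_j$. Then $\tau_j$ is onto. Equivalent nodes have the same label and inputs, so $\tau_j$ gives them the same value.

Consider an intervention $i$, and let $T_j$ be the set of times $t$ at which it sets $X_{j,t}$. Suppose first that $\mathbb N\setminus T_j\in\mathcal D$. Then the state $z=M_L(u,i)$ satisfies $z_j\approx e_j(u,(z_k)_{k\ne j})$, so $\tau(z)$ satisfies the equation for $Y_j$.

To obtain (†), it remains to ensure that $E_j(i)\ne A_j$ when $\mathbb N\setminus T_j\notin\mathcal D$. Choose $\mathcal D$ to be an ultrafilter. Then $T_j\in\mathcal D$, so all settings of $Z_j$ that agree with $i$ are equivalent, and $E_j(i)$ is a singleton. ∎

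**Remark A.1:** If every $A_j$ has at least three elements, we may take $\mathcal D$ to be the cofinite filter instead. In the last step, $T_j$ is then infinite. Two codewords that are equivalent to settings agreeing with $i$ must coincide at infinitely many times, so they are equal. Thus $E_j(i)$ contains at most one value besides the default, and again $E_j(i)\ne A_j$.

**Proof of Corollary 3.6:** Each signed arc is realized by a copy whose other inputs are sources. This copy computes the identity or negation, according to the sign. A negative cycle therefore gives a ring of copies with no solution.

Conversely, let $K$ be a cooperative component. All closed walks in $K$ are positive, so all walks from a fixed vertex of $K$ to $j\in K$ have the same sign $\epsilon_j$. Every arc $k\to j$ in $K$ then has sign $\epsilon_k\epsilon_j$. After we reverse the order on $A_j$ whenever $\epsilon_j=-1$, the equations of $K$ are nondecreasing in the variables of $K$. We can thus solve any assembly one component at a time, in topological order, using Tarski's theorem that a monotone self-map of a complete lattice has a fixed point. Now apply Theorem 3.4. ∎

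**Proof of Proposition 3.8:** Let $|g_j|\le L$ for all $j$, and let $N$ be the set of copies in an assembly. For a copy $a$ of type $j$, write $s(a)=x(a)+(u_a)_j$. The equations become $x=\Phi(x)$, where $\Phi(x)(a)$ is $g_j$ evaluated at the values of the inputs of $a$. The map $\Phi$ is a continuous self-map of $[-L,L]^N$ in the product topology. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. Now apply Theorem 3.4. ∎

For Theorem 3.10, we need some terminology and two lemmas. Fix an additive-noise model and a type $r$. An *expression of type $j$* in a real variable $x$ is one of the following:

- a constant;
- $g_j((e_k)_{k\ne j})+c$, where each $e_k$ is an expression of type $k$ and $c\in\mathbb R$;
- a *leaf* $x+c$, which is allowed only if $j=r$.

Let $\mathcal S_j$ be the set of functions defined by expressions of type $j$ that are not leaves. Each $\mathcal S_j$ is closed under composition with translations on either side, and $\mathcal S_r$ is closed under composition.

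Let $\Sigma$ be a set of continuous maps $\mathbb R\to\mathbb R$. A *word* is a composition of one or more members of $\Sigma$. A set $B\subseteq\mathbb R$ is *invariant* if it is nonempty and closed, and $f(B)\subseteq B$ for all $f\in\Sigma$. We say that $\Sigma$ *collapses* if it has an invariant set $B$ such that, for each $\varepsilon>0$, some word $w$ satisfies $\operatorname{diam}w(B)\le\varepsilon$.

**Lemma A.2:** *If an additive-noise model is a measurable cellwise abstraction of an acyclic model, then every nonempty countable $\Sigma\subseteq\mathcal S_r$ collapses.*

**Proof:** Give $\Sigma$ the discrete topology, so that $\Sigma^{\mathbb N}$ is a Polish space. We first find a Borel function $h:\Sigma^{\mathbb N}\to\mathbb R$ such that

$$h(f_0,f_1,\ldots)=f_0\big(h(f_1,f_2,\ldots)\big).\tag{2}$$

Fix a non-leaf expression for each member of $\Sigma$. Form an assembly with a node $(\xi,q)$ for each $\xi=(f_0,f_1,\ldots)$ and each occurrence $q$ of a subexpression in $f_0$. Call the node for the whole expression the *top node* of $\xi$. A constant becomes a source. An occurrence of $g_j(\cdots)+c$ becomes a copy with context $(c,\ldots,c)$, whose inputs are the nodes of its arguments. A leaf $x+c$ becomes a duplicate of the top node of $(f_1,f_2,\ldots)$, with the same inputs and with its noise, or its source value, increased by $c$. In any solution, the values $h(\xi)$ of the top nodes satisfy (2).

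The nodes form a countable disjoint union of clopen subsets of $\Sigma^{\mathbb N}$. Types and labels are locally constant, and the input maps are continuous. Consider the states $v_a$ from the proof of Theorem 3.4. Transfinite induction on $X$ shows that $a\mapsto v_a(X)$ is measurable: on each of countably many measurable pieces, it is a constant, a measurable function of earlier coordinates, or one of these composed with an input map. Since $\tau_r$ is measurable, the resulting $h$ is Borel.

Let $B$ be the set of $x$ such that $h^{-1}(O)$ is nonmeager for every open $O\ni x$. This set is closed. Its complement is a countable union of open sets with meager preimages, so $B$ is nonempty by the Baire category theorem.

Regard a word $w$ also as a finite sequence, and let $[w]$ be the open set of sequences that extend it. The map $\xi\mapsto w\xi$ is a homeomorphism onto $[w]$, and $h(w\xi)=w(h(\xi))$. Since $w$ is continuous,

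$$x\in B,\ \ O\text{ open},\ \ w(x)\in O\quad\Longrightarrow\quad h^{-1}(O)\cap[w]\text{ is nonmeager}.\tag{3}$$

In particular, $B$ is invariant. Given $\varepsilon>0$, some closed interval $I$ of length $\varepsilon$ has a nonmeager preimage. A nonmeager Borel set is comeager in some nonempty open set (Kechris 1995), so $h^{-1}(I)$ is comeager in some $[w]$. Taking $O=\mathbb R\setminus I$ in (3) gives $w(B)\subseteq I$. ∎

A *chord* of $f$ is a pair of points $a<a+t$. Its *length* is $t$, its *rise* is $f(a+t)-f(a)$, and its *slope* is the rise divided by the length. We use two facts about a bounded continuous function $f$.

**(C1)** For each $t$, the set $\{f(a+t)-f(a):a\in\mathbb R\}$ is an interval with 0 in its closure. It is an interval by continuity. If it were bounded away from 0, then the sequence $f(nt)$ would be unbounded.

**(C2)** If $f$ has a chord of slope greater than $\lambda$, then it has such a chord of every sufficiently small length. The same holds with "less than". To see this, cut the chord into pieces of length $t$ and discard the remainder. For small $t$, the shortened chord still has slope greater than $\lambda$, and hence so does one of its pieces.

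**Lemma A.3:** *Let $\mathcal S$ be a set of bounded continuous maps $\mathbb R\to\mathbb R$ that is closed under composition, and under composition with translations on either side. If every nonempty countable subset of $\mathcal S$ collapses, then either all members of $\mathcal S$ are nondecreasing or all are 1-Lipschitz.*

**Proof:** Suppose that some member has a chord of negative slope, and that some $G\in\mathcal S$ has a chord whose slope exceeds some $\lambda>1$ in absolute value. We find a countable subset that does not collapse.

*Step 1: small differences can be changed at will.* Write $t\Rightarrow t'$ if some $f\in\mathcal S$ has $f(0)=0$ and $f(t)=t'$. This relation is transitive. If $t\Rightarrow t'$, then $-t\Rightarrow-t'$, and (C1) gives $t\Rightarrow\theta t'$ for $0<\theta\le1$.

By (C2), there are $t_0\ge2\eta>0$ such that $t_0\Rightarrow-2\eta$, and such that whenever $0<|t|\le t_0$ we have $t\Rightarrow t'$ for some $|t'|\ge\lambda|t|$. Iterating and then shrinking, each such $t$ satisfies $t\Rightarrow t_0$ or $t\Rightarrow-t_0$. From there we reach both $2\eta$ and $-2\eta$. Hence

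$$t\Rightarrow t'\quad\text{whenever }0<|t|,|t'|\le2\eta.\tag{4}$$

*Step 2: a nonconstant map with small range.* The only invariant set of $\{G+c:c\in\mathbb Q\}$ is $\mathbb R$. This family collapses, so for some $n$ and $c\in\mathbb R^n$, the map

$$G_c=(G+c_1)\circ\cdots\circ(G+c_n)$$

has a range of diameter at most $\eta$. There is also a $c'\in\mathbb R^n$ for which $G_{c'}$ is nonconstant, since every nondegenerate interval has a translate on which $G$ is nonconstant. Because $G$ is bounded, the diameter of the range depends continuously on $c$. So some nonconstant $T\in\mathcal S$ has a range of diameter at most $\eta$.

*Step 3: an inverting amplifier with small range.* After translating $T$, we have $T(0)=0$ and $T(t')=-6\rho$ for some $0<|t'|\le2\eta$ and $\rho>0$. Necessarily $6\rho\le\eta$. By (4), some $f\in\mathcal S$ has $f(0)=0$ and $f(2\rho)=t'$. Put $P(x)=T(f(x+\rho))+3\rho$. Then $P\in\mathcal S$, its range has diameter at most $\eta$, and

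$$P(-\rho)=3\rho,\qquad P(\rho)=-3\rho .$$

The sets $P^n\big(\overline{P(\mathbb R)}\big)$ form a decreasing sequence of compact intervals. Their intersection $J$ satisfies $P(J)=J$, contains $[-3\rho,3\rho]$, and has length $|J|\le\eta$. For every $x$, the distance from $P^n(x)$ to $J$ tends to 0. There are now two cases.

*Case 1: every member of $\mathcal S$ is monotone on every translate of $J$.* Let $\Sigma=\{P-2\rho,\,P,\,P+2\rho\}$ and $I=[-\rho,\rho]$. Each member of $\Sigma$, and hence each word $w$, satisfies $w(I)\supseteq I$. A word is monotone on $J-2\rho$ and on $J+2\rho$. Both intervals contain $I$, where the word is nonconstant. So every word is monotone on their union $J^+$, an interval that contains $J$.

Let $B$ be invariant. It contains the limit points of an orbit of $P$, and hence some $x\in J$. We claim that $B\cap J^+$ contains points $x_1\le-\rho$ and $x_2\ge\rho$. If $P(x)\in I$, take $P(x)\pm2\rho$. Otherwise take $P(x)$ and $P^2(x)$, in the appropriate order; this works because $P$ is nonincreasing on $J$. By monotonicity,

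$$|w(x_1)-w(x_2)|\ge\operatorname{diam}w(I)\ge2\rho$$

for every word $w$. So $\Sigma$ does not collapse.

*Case 2: some $f\in\mathcal S$ is not monotone on a translate of $J$.* There are then $a<v<b$, with $b-a\le|J|$, such that $f(v)$ is strictly above both $f(a)$ and $f(b)$, or strictly below both. Choose a level $\ell$ in the interior of both $f([a,v])$ and $f([v,b])$, and close enough to $f(v)$ that there are $a'\in(a,v)$ and $b'\in(v,b)$ with $f(a')=f(b')=\ell$.

We claim that for each $x\in\mathbb R$, some $W\in\mathcal S$ maps $x$ into the interior of $W(J)$. Choose $n\ge1$ so that $x'=P^n(x)$ is within $\min(v-a',\,b'-v)$ of $J$, and recall that $P^n(J)=J$.

- If $x'$ is interior to $J$, take $W=P^n$.
- If $x'\le\min J$, put $c=a'-x'$. Then $J+c\supseteq[v,b]$, so $W=f\circ(P^n+c)$ works, with $W(x)=\ell$.
- If $x'\ge\max J$, put $c=b'-x'$. Then $J+c\supseteq[a,v]$, and the same formula works.

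Thus $W(J)\supseteq[W(x)-t,\,W(x)+t]$ for some $0<t\le2\eta$. By (4), some $f_1\in\mathcal S$ has $f_1(0)=0$ and $f_1(t)=2\eta$. Choose $t_1\in(0,t)$ with $f_1(t_1)=\eta$. For any $y\in J$, the map

$$V=f_1\circ\big(W-W(x)+t_1\big)+y-\eta$$

belongs to $\mathcal S$, and it satisfies $V(x)=y$ and $V(J)\supseteq[y-\eta,y+\eta]\supseteq J$.

Let $\mathcal V=\{V\in\mathcal S:V(J)\supseteq J\}$. We have shown that $\mathcal V$ can move any real number to any point of $J$. The continuous functions on $\mathbb R$ form a separable metrizable space under locally uniform convergence, so $\mathcal V$ has a countable dense subset $\Sigma$. An invariant set $B$ for $\Sigma$ is closed, so it is also invariant for $\mathcal V$, and therefore contains $J$. But then $w(B)\supseteq J$ for every word $w$. So $\Sigma$ does not collapse. ∎

**Proof of Theorem 3.10:** Clearly (c) implies (a).

*(a) implies (b).* Let $K$ be a component that is not cooperative, and fix $r\in K$. For $t>0$, put

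$$\Delta_j(t)=\{f(t)-f(0):f\in\mathcal S_j\}.$$

By (C1) and the boundedness of $g_j$, this is a bounded interval containing 0. Let $D_j(t)$ be its length. We may add constants to the arguments of $g_j$ in an expression, so for every $y\in\mathbb R^m$,

$$\delta\in\prod_k\Delta_k(t)\quad\Longrightarrow\quad g_j(y+\delta)-g_j(y)\in\Delta_j(t).\tag{5}$$

Using a leaf, we see that (5) also holds when the coordinate $\delta_r$ equals $t$.

Let $\mathbf 1_k$ be the $k$th unit vector. By (C2), there are $\kappa,\gamma>0$ with the following property. For each signed arc $k\to j$ and each real $\theta$ with $0<|\theta|\le\gamma$, some quotient

$$\frac{g_j(y+\theta\mathbf 1_k)-g_j(y)}{\theta}\tag{6}$$

has the sign of the arc and absolute value at least $\kappa$.

There is a negative closed walk through $r$. Take $t=\gamma$, start with the difference $\gamma$, and apply (5) and (6) along the walk. After each step, shrink the difference to absolute value at most $\gamma$; this is allowed because $\Delta_j(\gamma)$ is an interval containing 0. We arrive at a negative element of $\Delta_r(\gamma)$. So some member of $\mathcal S_r$ is not nondecreasing. By Lemmas A.2 and A.3, all members of $\mathcal S_r$ are 1-Lipschitz. Together with (C2), this gives $0<D_r(t)\le2t$ for all small $t$.

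Suppose that $y$ and $y'$ agree outside $K$ and that $|y_k-y'_k|\le D_k(t)$ for all $k\in K$. Then both points lie in one translate of the closure of $\prod_k\Delta_k(t)$. By (5) and continuity,

$$|g_j(y)-g_j(y')|\le D_j(t).\tag{7}$$

From (6) and (7), we get $D_j(t)\ge\kappa\min(D_k(t),\gamma)$ for each arc $k\to j$ in $K$. Apply this along paths from $k$ to $r$ and from $r$ to $k$. As $t\to0$, it follows that $D_k(t)\to0$ for each $k\in K$, and that $D_k(t)/D_r(t)$ stays bounded away from 0 and $\infty$. Pass to a sequence $t\to0$ along which these ratios converge to numbers $d_k>0$.

Now take any distinct $y,y'$ that agree outside $K$, and any $j\in K$. Cut the segment between them into equal pieces to which (7) applies. This gives

$$|g_j(y)-g_j(y')|\le D_j(t)\left\lceil\max_{k\in K}\frac{|y_k-y'_k|}{D_k(t)}\right\rceil\ \longrightarrow\ d_j\max_{k\in K}\frac{|y_k-y'_k|}{d_k}.$$

So $K$ is nonexpansive.

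*(b) implies (c).* Use the construction in the proof of Theorem 3.4 with the cofinite filter $\mathcal D$, as Remark A.1 permits. The low-level ranges are finite disjoint unions of Euclidean spaces, and the equations are continuous.

A node of $\mathcal N_{\mathcal D}$ is a copy exactly when, from some time on, its entries are records and each extends the previous one. It is equivalent to some $e_j(y)$ exactly when it is eventually a constant in $A_j$. Both conditions are Borel. Labels, and the coordinates of inputs, are eventual values of coordinates of the entries, so they are Borel functions of the node. It remains to find a Borel solution of $\mathcal N_{\mathcal D}$.

We treat the components in topological order. For a component $K$, let $N$ be the set of copies with type in $K$. The values at the types of earlier components have been fixed as Borel functions, and the equations of $K$ do not depend on later components. As in the proof of Proposition 3.8, we need a fixed point of a map $\Phi:[-L,L]^N\to[-L,L]^N$. This map preserves Borel functions. Each $\Phi(x)(a)$ depends continuously on the values of $x$ at finitely many nodes, which have distinct types.

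If $K$ is cooperative, change signs as in the proof of Corollary 3.6, so that $\Phi$ is monotone. Its iterates, starting from the constant function $-L$, increase pointwise to a Borel fixed point.

If $K$ is nonexpansive, divide the coordinates of type $j$ by $d_j$. Then $\Phi$ is nonexpansive in the supremum norm. We use a Borel version of the argument of Sine (1979) and Soardi (1979).

A *box* is a set $Q=\prod_{a\in N}[l(a),h(a)]$, where $l\le h$ are bounded Borel functions. Its *width* is $\sup(h-l)$. Put

$$\widehat\Phi(Q)=\prod_{a\in N}\{\Phi(x)(a):x\in Q\}.$$

Each factor is a compact interval. Its endpoints are the infimum and supremum of $\Phi(x_\theta)(a)$ over rational $\theta\in[0,1]^m$, where $x_\theta=l+\theta_k(h-l)$ on nodes of type $k$. So $\widehat\Phi(Q)$ is a box. Call $Q$ *stable* if $\widehat\Phi(Q)\subseteq Q$, or equivalently if $\Phi(Q)\subseteq Q$. The domain of $\Phi$ is a stable box.

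Let $Q$ be a stable box of width at most $\delta$. Then $Q^*=\bigcap_n\widehat\Phi^n(Q)$ is a box, say with endpoints $l^*$ and $h^*$. Continuous maps commute with decreasing intersections of compact sets, so $\widehat\Phi(Q^*)=Q^*$. Let

$$Q'=\{x\in Q^*:\|x-x'\|_\infty\le\delta/2\text{ for all }x'\in Q^*\}.$$

This is the box with endpoints $\max(l^*,h^*-\delta/2)$ and $\min(h^*,l^*+\delta/2)$; it contains the midpoint of $Q^*$. Its side lengths are at most $\min(h^*-l^*,\ \delta-(h^*-l^*))\le\delta/2$.

To see that $Q'$ is stable, let $x\in Q'$. Then $\Phi(x)\in Q^*$. Each point of $[l^*(a),h^*(a)]$ equals $\Phi(x')(a)$ for some $x'\in Q^*$, and so lies within $\delta/2$ of $\Phi(x)(a)$. Hence $\Phi(x)\in Q'$.

Repeating this step gives a decreasing sequence of stable boxes whose widths tend to 0. Their intersection is a single Borel function, which is a fixed point of $\Phi$. ∎

**Proof of Proposition 3.12:** Let $r$ lie on a simple cycle. Going once around the cycle, with all other arguments constant, gives a nonconstant affine map $G\in\mathcal S_r$. The only invariant set of $\{G+c:c\in\mathbb Q\}$ is $\mathbb R$, and every word maps $\mathbb R$ onto itself. This family does not collapse, so Lemma A.2 gives the result. ∎

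**Proof of Theorem 3.14:** Clearly (d) implies (a), and (c) can be tested in polynomial time.

*(a) implies (b).* A solution exists by Theorem 3.4. Let $M_L$ have $n$ variables. In the construction of the states $v_a$, induction on $i$ shows that the $i$th coordinate of $v_a$ depends only on the nodes reached from $a$ by following at most $i$ inputs, and on their labels.

Given a solution $s$ and a node $a$, unfold the assembly into a tree rooted at $a$. Cut the tree at depth $n+1$, and make the nodes at that depth sources, with the values given by $s$. This finite tree has exactly one solution, whose value at the root is $s(a)$. By the previous paragraph, that value does not depend on the sources at depth $n+1$. So $s(a)$ is the same for all solutions $s$.

*(b) implies (c).* Let $\sim_k$ be the stabilized relations, and suppose that some triple $(k,y,y')$ has $y\not\sim_ky'$. For each such triple, some $F_j^u$ with $j\neq k$, with its other arguments fixed, maps $y$ and $y'$ to inequivalent values. There are finitely many triples, so repeating this step produces a cycle of triples. The corresponding ring of copies, with sources for the fixed arguments, has two solutions.

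*(c) implies (d).* The classes of the relations $\sim_j^t$ are pairwise nested or disjoint. So there is a full binary tree with leaf set $A_j$ in which each class is the set of leaves below some vertex. Let $Z_j$ have one binary variable for each of its $|A_j|-1$ internal vertices, pointing to one of the two children. Let $\tau_j$ follow the pointers from the root to a leaf. Use the contexts of $M_H$. The equation for a vertex $q$ of the $j$th tree makes it point right if and only if $F_j^u$, evaluated at the values $\tau_k$ of the other cells, lies below its right child.

We check that this model is acyclic. Let the *level* of $q$ be the largest $t$ such that the leaves below $q$ are not all $\sim_j^t$-equivalent. The variables of level at least $t$ determine the $\sim^t_j$-class of $\tau_j$. If $q$ has level $t$, then the leaves below either child form a union of $\sim_j^t$-classes. So the equation for $q$ needs only the $\sim_j^t$-class of $F_j^u$. Changing one argument at a time shows that this class is determined by $u$ and the $\sim^{t+1}$-classes of the arguments. Hence $q$ depends only on variables of higher level.

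An intervention that sets a vertex of the $j$th tree excludes the leaves below one of its children. So $E_j(i)=A_j$ only if $i$ leaves $Z_j$ untouched, and in that case the equation for $Y_j$ holds. This is (†). ∎

**Proof of Theorem 3.15:** When ranges are finite, compactness shows that all assemblies have solutions if all finite ones do. (A finite set of equations becomes a finite assembly when its remaining inputs are made sources.) By Theorem 3.4, it suffices to show that solvability of all finite assemblies is undecidable.

*Step 1: from equations to constraints.* Fix a finite nonempty set $O$ of *marks*, a finite nonempty set of *kinds*, and a relation $R_c\subseteq O^4$ for each kind $c$. A *network* is a finite set of *sites*. A site $x$ is either *frozen*, with a given mark, or *free*, with a kind $c$ and three neighbors $x\mathsf E,x\mathsf N,x\mathsf B$. A marking of the free sites is *legal* if, at each free site, the marks of $(x,x\mathsf E,x\mathsf N,x\mathsf B)$ lie in $R_c$.

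Define a model with one context and six variables. The variable $S$ ranges over the kinds and an extra value $*$, and its equation is $S=*$. The variables $X,X_0,X_{\mathsf E},X_{\mathsf N},X_{\mathsf B}$ range over $O\times\{0,1\}$.

- If $S=*$, then $X$ takes a fixed value, and the other four variables equal $X$.
- If $S=c$, then the other four variables take a fixed value. To compute $X$, write $X_0=(o,b)$. Then $X=(o,0)$ if the marks of $(X_0,X_{\mathsf E},X_{\mathsf N},X_{\mathsf B})$ lie in $R_c$, and $X=(o,1-b)$ otherwise.

Once $S$ is known there is no cycle, so solutions are unique under all interventions. We claim that all finite assemblies have solutions if and only if all networks have legal markings.

In an assembly, the values of the $S$-nodes are forced. Each node of one of the four subscripted types is therefore constant or repeats an $X$-node. Eliminating these nodes leaves a system of constants and *active* $X$-nodes. An active node $x$ has a kind and four inputs $x0,x\mathsf E,x\mathsf N,x\mathsf B$, and it obeys the second rule above. Every finite system of this form arises from an assembly.

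A network gives such a system by putting $x0=x$. A solution of this system yields a legal marking, since a violated constraint would force $b=1-b$.

Conversely, take a finite system. Following $x\mapsto x0$ from any node leads to a constant or a cycle, which we call the node's *home*. Form a network with a frozen site for each constant and a free site for each cycle. For each cycle, choose a representative $x$; give the site the kind of $x$, and let its neighbors be the homes of $x\mathsf E,x\mathsf N,x\mathsf B$. Given a legal marking, give each node the mark of its home. The equation of each representative now sets its bit to 0, whatever its input bit. This breaks all the cycles, so the remaining bits can be computed one by one. The claim follows.

*Step 2: from constraints to tilings.* We use the rectangle tiling problem. An instance consists of a finite set of tiles, horizontal and vertical compatibility relations, and two tiles $d_0,d_1$. The question is whether some finite rectangle has a compatible tiling with $d_0$ at the lower left corner and $d_1$ at the upper right corner. This is undecidable, by the standard encoding of Turing machine computations as tilings (see van Emde Boas 1997).

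A kind is a tile together with a set of *open* directions, which is a subset of $\{\mathsf E,\mathsf N\}$. If no direction is open, the tile must be $d_1$. One kind *matches* another in direction $\mathsf E$ if their tiles are horizontally compatible and they agree on whether $\mathsf N$ is open. Matching in direction $\mathsf N$ is defined symmetrically.

A mark consists of a kind, an *alarm* bit, and a color $\chi_w\in\{0,1,2\}$ for each string $w$ of length at most 3 over $\{\mathsf E,\mathsf N,\mathsf B\}$. Write $\chi$ for the color of the empty string. Call $\mathsf{ENB}$, $\mathsf{NEB}$, and $\mathsf{BNE}$ the *tests*. At a site $x$, the relation $R_c$ requires the following.

1. The mark of $x$ has kind $c$.
2. $\chi_{pw}(x)=\chi_w(xp)$ for each letter $p$ and each $w$ of length at most 2.
3. The alarm is on only if $\chi_w(x)\ne\chi(x)$ for some test $w$, or, for some open direction $p$, the mark of $xp$ has its alarm on or has a kind that does not match $c$.
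4. If the tile of $c$ is $d_0$, then the alarm is on.

Suppose that some rectangle can be tiled. Make its positions free sites, and let $\mathsf E,\mathsf N,\mathsf B$ move by $(1,0),(0,1),(-1,-1)$, wrapping around at the edges. Give each site its tile, and open those of $\mathsf E,\mathsf N$ that do not wrap. Every test returns to its starting point, and all kinds match in open directions. In a legal marking, the alarm would be on at the lower left corner, and would pass along open directions forever. This is impossible, so this network has no legal marking.

Now suppose that no rectangle can be tiled, and take any network. Call a free site *sound* if each test, started there, meets only free sites and returns to its start. For each unsound free site $x$, choose a test $w$ that fails. Under condition 2, $\chi_w(x)$ is either a constant supplied by a frozen site or the color $\chi(x')$ of a free site $x'\ne x$. We can choose $\chi$ so that $\chi(x)\ne\chi_w(x)$ at all these sites: first color the cycles of $x\mapsto x'$ properly with three colors, and then color each remaining site after its target, if it has one. Define the other colors by condition 2 and the kinds by condition 1.

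Call a free site *faulty* if it is unsound or has a mismatch in an open direction. Turn on the alarm at $x$ if some path from $x$, taking open directions through free sites, is infinite or reaches a faulty site. Condition 3 holds.

Suppose that condition 4 fails at $x$. The $\mathsf E$- and $\mathsf N$-neighbors of a sound site are free. So all sites reachable from $x$ in open directions are free and not faulty, and all such paths are finite. If both directions are open at a reachable site $z$, then $z'=z\mathsf{EN}$ is reachable. Soundness of $z$ gives $z'\mathsf B=z$, and soundness of $z'$ then gives

$$z\mathsf{EN}=z'\mathsf{BNE}=z\mathsf{NE}.$$

Let $k$ be least such that $\mathsf E$ is closed at $x\mathsf E^k$, and let $l$ be least such that $\mathsf N$ is closed at $x\mathsf N^l$. Put $x_{ij}=x\mathsf E^i\mathsf N^j$ for $0\le i\le k$ and $0\le j\le l$. Using matching and the displayed identity, induction on $i+j$ shows that

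- $x_{ij}$ is reachable, and equals $x_{i-1,j}\mathsf E$ if $i>0$;
- $\mathsf E$ is open at $x_{ij}$ exactly when $i<k$, and $\mathsf N$ is open exactly when $j<l$.

The tiles of these sites therefore tile a rectangle with corners $d_0$ and $d_1$, a contradiction. So the marking is legal.

Thus the model is a constructive abstraction of an acyclic model if and only if no rectangle can be tiled. ∎

## References

Adámek, J.; Milius, S.; and Velebil, J. 2006. Elgot algebras. *Logical Methods in Computer Science* 2(5).

Angluin, D. 1980. Local and global properties in networks of processors. In *Proc. STOC*.

Aracena, J. 2008. Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology* 70.

Baumeler, Ä., and Wolf, S. 2016. The space of logically consistent classical processes without causal order. *New Journal of Physics* 18.

Beckers, S., and Halpern, J. Y. 2019. Abstracting causal models. In *Proc. AAAI*, 2678–2685.

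Bertsekas, D. P., and Tsitsiklis, J. N. 1989. *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

Bongers, S., and Mooij, J. M. 2018. From random differential equations to structural causal models: the stochastic case. arXiv:1803.08784.

Chazan, D., and Miranker, W. 1969. Chaotic relaxation. *Linear Algebra and its Applications* 2.

Fan, S.; Gong, M.; and Zhang, K. 2024. On the recoverability of causal relations from temporally aggregated i.i.d. data. In *Proc. ICML*.

Fan, S., and Zhang, J. 2026. Characterizing constructive causal abstraction via intervention composition. arXiv:2612.29649.

Fischer, M. J.; Lynch, N. A.; and Merritt, M. 1986. Easy impossibility proofs for distributed consensus problems. *Distributed Computing* 1.

Fisher, F. M. 1970. A correspondence principle for simultaneous equation models. *Econometrica* 38.

Geiger, A., et al. 2025. Causal abstraction: a theoretical foundation for mechanistic interpretability. *Journal of Machine Learning Research* 26(83).

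Kechris, A. S. 1995. *Classical Descriptive Set Theory*. Springer.

Mooij, J. M.; Janzing, D.; Heskes, T.; and Schölkopf, B. 2011. On causal discovery with cyclic additive noise models. In *Proc. NIPS*.

Mooij, J. M.; Janzing, D.; and Schölkopf, B. 2013. From ordinary differential equations to structural causal models: the deterministic case. In *Proc. UAI*.

Perles, M.; Rabin, M. O.; and Shamir, E. 1963. The theory of definite automata. *IEEE Transactions on Electronic Computers* 12.

Rubenstein, P. K.; Weichwald, S.; Bongers, S.; Mooij, J. M.; Janzing, D.; Grosse-Wentrup, M.; and Schölkopf, B. 2017. Causal consistency of structural equation models. In *Proc. UAI*.

Sine, R. 1979. On nonlinear contraction semigroups in sup norm spaces. *Nonlinear Analysis* 3.

Soardi, P. M. 1979. Existence of fixed points of nonexpansive mappings in certain Banach lattices. *Proceedings of the American Mathematical Society* 73.

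Spirtes, P., and Scheines, R. 2004. Causal inference of ambiguous manipulations. *Philosophy of Science* 71.

Strotz, R. H., and Wold, H. O. A. 1960. Recursive vs. nonrecursive systems: an attempt at synthesis. *Econometrica* 28(2), 417–427.

van Emde Boas, P. 1997. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*. Marcel Dekker.

Yor, M. 1992. Tsirel'son's equation in discrete time. *Probability Theory and Related Fields* 91.
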